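# Optimal unequal lots in the joint replenishment problem with minimum order quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by ordering each item in equal lots in the joint replenishment problem with constant demand and minimum order quantities. Orders are placed at multiples of a basic cycle time, and the major cost is charged in every cycle. For a given cycle time we find an optimal schedule explicitly. When there are no order line set-up costs we also give a finite exact algorithm for the cycle time. With the cycle time optimised on both sides, the worst-case cost ratio of equal to unequal lots is exactly an explicit constant $\rho\approx1.0737$, with or without such set-up costs. If equal lots are exempted from paying for empty replenishments, the worst-case ratio lies between 1.05 and $\rho$. Under this exemption and without order line set-up costs, the worst-case ratio of the costs above the unavoidable holding cost is exactly the number of items.

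*Keywords:* Inventory; Joint replenishment; Minimum order quantities; Unequal lots; Worst-case analysis

## 1. Introduction

A minimum order quantity (MOQ) restricts the size of a lot, but it does not oblige the buyer to use up one lot before ordering the next. Porras and Dekker [5] introduced MOQs into the joint replenishment problem (JRP) and optimised over $(k_j,T)$ policies, in which item $j$ receives the same lot every $k_j$ basic cycles of length $T$. Under such a policy, an item whose MOQ slightly exceeds the demand of one cycle must always be bought for at least two cycles. The buyer could instead order the minimum for several cycles, let a small surplus build up, and then clear it. We determine the best way to do this and the most that it can save.

Without MOQs, Roundy [6] showed that equal lots come within a factor $1/(\sqrt2\ln2)\approx1.02$ of any policy. MOQs imply bounds on order frequencies, and under such bounds Roundy [7] obtained the factor $1/\ln 2\approx1.44$. Segev [8] obtained about 1.20 when empty replenishments are free. These guarantees refer to a relaxation that also covers arbitrary order times. We keep the basic cycle of [5] and obtain the exact loss in that model. Our lower bounds also show that the factor 1.02 does not extend to MOQs.

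For one item over a finite horizon, lot sizing with an MOQ has been solved by dynamic programming; see Anderson and Cheah [1], Okhrin and Richter [4] and, recently, Mehiri, Absi and Suzanne [3]. It is known in that literature that all but one of the lots between two moments of zero stock can be taken minimal. The schedules of our Theorem 1 have this form. Random demand is treated in [2,10]. The device of drawing the basic cycle time at random comes from Teo and Bertsimas [9]. Our main result, Theorem 2, rests on a new distribution for this draw and on instances that match it.

Section 2 sets up the model. In section 3 we solve it, revisit the real case of [5], and analyse the worst case without and with the correction for empty replenishments. Section 4 concludes.

## 2. The model

There are $M$ items, and shortages are not allowed. We use the following notation:

- $A>0$: major ordering cost
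- $s_j\ge0$: order line set-up cost of item $j$ (zero in the MOQ model of [5])
- $D_j,\ h_j,\ MOQ_j>0$: demand rate, unit holding cost and minimum order quantity of item $j$
- $H_j=h_jD_j/2$ and $a_j=MOQ_j/D_j$
- $C_0=\sum_jH_ja_j$: the holding cost that the MOQs make unavoidable
- $T>0$: basic cycle time (decision variable)

*JRP with MOQ and equal lots*

$$TC^*=\inf\ TC(T,\mathbf k),\qquad TC(T,\mathbf k)=\frac AT+\sum_{j=1}^M\Big(\frac{s_j}{k_jT}+H_jk_jT\Big),$$

subject to $k_jT\ge a_j$ and $k_j$ integer for all $j$.

The corrected cost $TC^{(c)}$, with infimum $TC^{(c)*}$, is obtained by replacing $A$ with $A\Delta(\mathbf k)$. Here $\Delta(\mathbf k)$ is the density of the integers divisible by at least one $k_j$. By inclusion-exclusion [5, Proposition 1],

$$\sum_j\frac1{k_j}-\sum_{i<j}\frac1{\operatorname{lcm}(k_i,k_j)}\le\Delta(\mathbf k)\le\sum_j\frac1{k_j}.\tag{1}$$

*JRP with MOQ and unequal lots*

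At each multiple of $T$, item $j$ may receive either nothing or any lot of at least $MOQ_j$ units. The initial stock is arbitrary, and the schedule need not be periodic. The cost $A$ is paid in every cycle, empty or not. We write $F(T)$ for the least long-run average cost and put $F^*=\inf_TF(T)$. Clearly $F^*\le TC^*$.

## 3. Solution method and worst-case analysis

### 3.1 Optimal schedule for a given $T$

For fixed $T$ the items are independent. For item $j$ we measure time in units of $T$, stock in units of $D_jT$ and cost in units of $H_jT^2$. The set-up cost becomes $\sigma=s_j/(H_jT^2)$, and the MOQ becomes

$$u=a_j/T=m+\delta,\qquad m=\lceil u\rceil-1,\qquad 0<\delta\le1 .$$

Suppose that two consecutive orders are $\ell$ periods apart, with stocks $r$ and $r'$ just before them. The first of the two lots has size $\ell+r'-r\ge u$, and the interval costs $\sigma+\ell^2+2\ell r'$.

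For $m\ge1$ we define the *$n$-schedule* as follows. Starting from zero stock, place $n$ orders $m$ periods apart. The first $n-1$ have size $u$. The last has size $m+1-(n-1)\delta$, so that the stock runs out $m+1$ periods later. Then repeat.

This schedule is feasible if and only if $n\delta\le1$. One repetition lasts $mn+1$ periods and costs

$$n\sigma+\sum_{i=1}^{n-1}(m^2+2mi\delta)+(m+1)^2 .$$

Its average cost is therefore

$$g_n=\frac{\sigma n}{mn+1}+m+\varphi_{m,n}(\delta),$$

where

$$\varphi_{m,n}(\delta)=\frac{m+1+mn(n-1)\delta}{mn+1}=1-\frac{m(n-1)(1-n\delta)}{mn+1}.\tag{2}$$

For example, if $u=1.1$ and $\sigma=0$, the lots $1.1,\,1.1,\,1.1,\,1.7$ cover five periods at an average cost of 1.64. Equal lots cost 2.

**Theorem 1.** *The least average cost $g$ of the item is attained by equal lots, at cost $\sigma/k+k$ for some integer $k\ge m+1$, or, if $m\ge1$, by an $n$-schedule with $2\le n\le1/\delta$.*

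*Proof.* Let $g$ be the least cost among the listed schedules. If $m\ge1$, then $g\le g_n$ for every $n\ge1$. Indeed, $g_1$ is the cost of equal lots with $k=m+1$, and $n\delta>1$ implies $g_n\ge g_1$ by (2).

Put $c(\ell)=\sigma+\ell^2-g\ell$, so that $c(\ell)\ge0$ for all integers $\ell\ge m+1$. Let $V=0$ if $m=0$, and otherwise let

$$V(r)=\sum_{i\ge1}\min\{0,\ c(m)+2m(r+i\delta)\},\qquad r\ge0 .$$

The function $V$ is finite, non-decreasing and non-positive. For $m\ge1$ the negative terms of $V(0)$ are the first $n-1$ terms, for some $n\ge1$. Hence

$$c(m+1)+V(0)=(mn+1)(g_n-g)\ge0 .\tag{3}$$

We claim that every interval between consecutive orders satisfies

$$c(\ell)+2\ell r'+V(r')\ge V(r).\tag{4}$$

If $\ell\ge m+1$ and $V(0)=0$, this is immediate. If $\ell\ge m+1$ and $V(0)<0$, then $c(m)<0\le c(m+1)$. Convexity gives $c(\ell)\ge c(m+1)$, so the left side of (4) is non-negative by (3).

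If $\ell=m$, then $r'\ge r+\delta$. The left side is at least $c(m)+2m(r+\delta)+V(r+\delta)\ge V(r)$.

If $\ell<m$, then $r'\ge r+m-\ell$. Thus $V(r')\ge V(r)$ and

$$c(\ell)+2\ell r'\ge\ell\Big(\frac\sigma\ell+2m-\ell-g\Big)\ge\ell\Big(\frac{\sigma}{m+1}+m+1-g\Big)\ge0 .$$

This proves (4). Now sum (4) over the complete intervals in a horizon $[0,Z]$. At most two end pieces remain, and a piece of length $x$ costs at least $x^2\ge gx-g^2/4$. The total cost is therefore at least $gZ+V(0)-g^2/2$. Divide by $Z$ and let $Z\to\infty$. $\square$

Write $f(u)$ for the optimal cost when $\sigma=0$. Since $\varphi_{0,n}=1$, we have for all $u>0$

$$f(m+\delta)=m+\min_{n\ge1}\varphi_{m,n}(\delta).$$

If all $s_j=0$, it follows that

$$F(T)=\frac AT+\sum_jH_jT\,f(a_j/T).\tag{5}$$

**Lemma 1.** *Put $\delta_{m,0}=1$ and $\delta_{m,n}=\dfrac{m+1}{n(mn+m+2)}$ for $n\ge1$.*

*(a) For $m,n\ge1$ we have $\varphi_{m,n+1}(\delta)\le\varphi_{m,n}(\delta)$ if and only if $\delta\le\delta_{m,n}$. Hence $n$ attains the minimum in $f$ when $\delta_{m,n}\le\delta\le\delta_{m,n-1}$.*

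*(b) $\max\{1,u\}\le f(u)\le\lceil u\rceil$, and $f(m+\delta)\le m+3\sqrt\delta$ for $m\ge1$.*

*(c) $f$ is continuous, non-decreasing, and concave between consecutive integers.*

*Proof.* The number $\varphi_{m,n+1}$ is the mean of $\varphi_{m,n}$ and $2n\delta$ with weights $mn+1$ and $m$. The inequality $2n\delta\le\varphi_{m,n}$ is equivalent to $\delta\le\delta_{m,n}$. As $\delta_{m,n}$ decreases in $n$, part (a) follows.

For (b), note that $\varphi_{m,1}=1$ and

$$(mn+1)(\varphi_{m,n}-\delta)=m+1+\delta\,(mn(n-2)-1)\ge0 .$$

For $m\ge1$ we also have $\varphi_{m,n}\le2/(n+1)+n\delta$, and we take $n=\lfloor\delta^{-1/2}\rfloor$.

Between consecutive integers $f$ is a minimum of non-decreasing affine functions, locally finite by (a). By (b) it has no jump at an integer. This gives (c). $\square$

**Remark 1.** Since $\delta_{m,1}=1/2$, for $\sigma=0$ equal lots fail to be optimal exactly when $m\ge1$ and $\delta<1/2$. As $u\downarrow1$ they cost almost twice the optimum. Section 3.5 shows how much of this loss remains when $T$ may be changed.

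### 3.2 Bounds on $T$ and on the schedule length

In sections 3.2–3.4 all $s_j$ are zero. By Lemma 1, $F$ has infinitely many pieces just below each point $a_j/k$, so bounds on $T$ alone do not give a finite method. We therefore bound $n$ as well. From (2),

$$m+\varphi_{m,n}(u-m)=\alpha_{m,n}+\beta_{m,n}u,\qquad \alpha_{m,n}=m+1-m(n-1),\quad\beta_{m,n}=\frac{mn(n-1)}{mn+1}.$$

Define

$$T_{unc}=\sqrt{A\Big/\sum\nolimits_jH_j},\qquad T_{low}=\tfrac12T_{unc},\qquad T_{upp}=\max\{T_{unc},\max_ja_j\},$$

$$N_j=\Big\lceil\frac1{H_j}\sum_iH_i\lceil a_i/T_{low}\rceil\Big\rceil .$$

**Proposition 1.** *If all $s_j=0$, then $F$ attains its minimum. Every minimiser $T$ lies in $[T_{low},T_{upp}]$, and at such a $T$ the optimal $n_j$ of an item with $m_j\ge1$ is at most $N_j$.*

*Proof.* Lemma 1(b) gives $F(T)\ge C_0+A/T$ and $F(T_{unc})\le C_0+2A/T_{unc}$. This excludes $T<T_{low}$. Beyond $T_{upp}$ the function $F(T)=A/T+T\sum_jH_j$ is increasing. A minimiser exists by continuity.

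Let $(m_j,n_j)$ be the labels at a minimiser $T$. For $T'$ slightly above $T$ the $m_j$ are unchanged, so

$$F(T')\le \frac A{T'}+T'\sum_jH_j\alpha_{m_j,n_j}+\sum_jH_ja_j\beta_{m_j,n_j},\tag{6}$$

with equality at $T'=T$. The right side must have a non-negative derivative at $T$, so $\sum_jH_j\alpha_{m_j,n_j}>0$. Thus

$$\sum_jH_jm_j(n_j-1)<\sum_jH_j(m_j+1)\le\sum_jH_j\lceil a_j/T_{low}\rceil ,$$

which gives $n_j\le N_j$. $\square$

### 3.3 Global optimisation algorithm for $F$

As in [5], we sweep $T$ downwards.

*Step 0.* Set $T^{(0)}=T_{upp}$, $i=1$, and $(m_j,n_j)=(0,1)$ for all $j$.

*Step 1.* Put $T_j=a_j/(m_j+\delta_{m_j,n_j-1})$ and $T^{(i)}=\max\{T_{low},\max_jT_j\}$. Minimise the right side of (6) over $[T^{(i)},T^{(i-1)}]$. With $\alpha=\sum_jH_j\alpha_{m_j,n_j}$, the minimum is at the point nearest to $\sqrt{A/\alpha}$ if $\alpha>0$, and at the right end otherwise. Keep the best value found so far and its cycle time.

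*Step 2.* If $T^{(i)}=T_{low}$, STOP. Otherwise update each item with $T_j=T^{(i)}$: decrease $n_j$ by one if $n_j>1$, and replace $(m_j,1)$ by $(m_j+1,N_j)$ if not. Increase $i$ by one and GOTO step 1.

By Lemma 1(a), on $[T^{(i)},T^{(i-1)})$ each item has the correct $m_j$ and the best $n_j\le N_j$. The expression minimised is thus at least $F$, on the closed interval too by continuity. By Proposition 1 it equals $F$ at a minimiser of $F$; the point $T_{upp}$ is covered by the first interval. Hence the algorithm returns $F^*$ and an optimal $T$. Counting label changes shows that it takes at most $1+\sum_jN_j\lfloor a_j/T_{low}\rfloor$ steps.

### 3.4 Real case

The data of [5] are $A=950$ euros, $h_j=0.325$ euros per unit per year, $MOQ_j=10\,000$, and weekly demands

$$352,\ 388,\ 323,\ 195,\ 408,\ 195,\ 489,\ 489 .$$

A year of 52 weeks reproduces the value $TC^*\approx17\,840$ euros reported there.

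With unequal lots the optimum is $T=10\,000/388\approx25.8$ weeks, with the following schedules:

- Items 2, 5, 7 and 8 are ordered in every cycle, and items 4 and 6 in every second cycle.
- Item 1 receives three lots of 10 000 and one of about 15 361 in every five cycles.
- Item 3 receives one lot of 10 000 and one of about 14 974 in every three cycles.

The annual cost is $F_0\approx17\,475.12$ euros, a saving of 2.05%. The value 17 297 in [5] belongs to the corrected model, in which empty replenishments are free.

We checked optimality directly from (5). Put $x=10\,000/T$ with $T$ in weeks, $S(x)=\sum_jD_jf(x/D_j)$ and $B(x)=x(F_0-4.94x)/1625$. Then $F\ge F_0$ is equivalent to $S\ge B$, and both functions are non-decreasing on $(0,906]$. With $S(0)=\sum_jD_j$, one has $S(x)>B(x')$ for consecutive entries $x,x'$ of each of the lists

$$0,287,330,344,351,353,360,371,379;\qquad 390,397,425,468,526,625,725,835,906 .$$

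On $[379,390]$ we have $8<B'<9$ and $S(388)=B(388)$. The slope of $S$ is at most 3.9 on $[379,388]$, while on $[388,390]$ the function $S$ is concave with chord slope above 36. Finally, $x\ge906$ gives $F\ge C_0+4.94x>F_0$.

### 3.5 Worst-case loss of equal lots

We again allow $s_j\ge0$. Let $\tau:[0,1]\to[1,3/2]$ be the inverse of $u\mapsto f(u)-1$. By Lemma 1(a), $\tau(0)=1$ and $\tau$ interpolates linearly between the values

$$\tau\Big(\frac4{n+3}\Big)=\tau_n=1+\frac{2}{n(n+3)},\qquad n=1,2,\dots$$

Put $I_p(y)=\int_0^y\tau(v)^{-p}\,dv$. Integrating piece by piece gives

$$I_2(1)=\sum_{n\ge1}\frac{4n}{(n+2)^2(n+3)}=14-\frac{4\pi^2}3,\qquad I_1(1)=\sum_{n\ge1}\frac{\ln\tau_n}{\tau_n}\approx0.91169 .$$

Since $\tau(y)=3y/2$ on $[4/5,1]$, for $0\le z\le1/5$ we have

$$I_2(1-z)=I_2(1)-\frac{4z}{9(1-z)},\qquad I_1(1-z)=I_1(1)+\tfrac23\ln(1-z).$$

For $\gamma\in\{3,5/3\}$ define $z\in(0,1/5)$ and $\rho_\gamma$ by

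$$I_2(1-z)+\gamma I_2(z)=1,\qquad \rho_\gamma=\frac1{I_1(1-z)+I_1(z)}.\tag{7}$$

The root $z$ exists and is unique. Indeed, the left side of the first equation increases strictly in $z$ and is below 1 at $z=0$. At $z=1/5$ it exceeds $0.72+0.32$, because $\tau(1/5)=171/170$. Numerically,

$$\gamma=3:\ \ z\approx0.0632,\ \ \rho_3\approx1.0737;\qquad\qquad\gamma=\tfrac53:\ \ z\approx0.1390,\ \ \rho_{5/3}\approx1.0518 .$$

We write $\rho=\rho_3$. The value $\gamma=5/3$ is used in section 3.6.

**Lemma 2.** *Every instance satisfies $TC^*\le\rho F^*$.*

*Proof.* Fix any cycle time and take it as the unit of time. We construct a random feasible $(k_j,T)$ policy with expected cost at most $\rho F(1)$.

Let $z$ solve (7) for $\gamma=3$. Put $\kappa(y)=2$ for $y<z$ and $\kappa(y)=1$ otherwise. Draw $y\in[0,1-z]$ with density $\rho\,\kappa(y)/\tau(y)$, which has total mass 1 by (7). Write $\tau=\tau(y)$ and $\kappa=\kappa(y)$, and use the basic cycle time $T=\tau/\kappa\ge1/2$. Then

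$$E[1/T]=\rho\,\big(I_2(1-z)+3I_2(z)\big)=\rho,$$

and, for $0\le\theta\le1$,

$$E[\tau]=\rho,\qquad E[T\,\mathbf 1_{y<\theta}]=\rho\min\{\theta,1-z\}.\tag{8}$$

The expected major cost is $\rho A$. Now take an item with data $H$, $s$, $a=m+\delta$, and let $C$ be its optimal cost at cycle time 1. We choose its order interval so that its expected cost is at most $\rho C$.

Suppose first that equal lots with some multiple $k$ are optimal. Use the interval $k\tau$. It is a feasible multiple of $T$, and since $\tau\ge1$ it costs at most $\tau C$. The expected cost is at most $\rho C$.

Otherwise, by Theorem 1, an $n$-schedule with $m\ge1$ and $n\ge2$ is optimal and is strictly better than all equal lots. Put $\theta=\varphi_{m,n}(\delta)\le1$, and define the affine function

$$L(\xi)=H(m+\xi)+s\Big(\frac{1-\xi}m+\frac\xi{m+1}\Big).$$

The coefficient of $s$ decreases in $\xi$, and it equals $n/(mn+1)$ at $\xi=(m+1)/(mn+1)\le\theta$. Also $L(1)$ is the cost of equal lots with $k=m+1$. Hence

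$$L(\theta)\le C<L(1).$$

It follows that $\theta<1$ and that $L$ is increasing. By (2) we then have $n\delta<1$, so $\delta<1/2$. Moreover,

$$\varphi_{m,n}(\delta)-\varphi_{1,mn}(\delta/m)=\frac{(m-1)(1-n\delta)}{mn+1}\ge0 .$$

Thus $f(1+\delta/m)-1\le\theta$, that is, $\tau(\theta)\ge1+\delta/m$.

Give the item the interval $t=\tau\,(m+\xi)$, where $\xi=1/\kappa$ if $y<\theta$ and $\xi=0$ otherwise. This is a multiple of $T$. It is feasible, since $t\ge m+1/2>a$ when $y<\theta$, and $t\ge m\tau(\theta)\ge a$ when $y\ge\theta$.

By $\tau\ge1$ and the convexity of $1/x$, the cost satisfies $Ht+s/t\le\tau L(\xi)$. As $L$ is affine and $\tau\xi=T\,\mathbf 1_{y<\theta}$, equation (8) gives

$$E[\tau L(\xi)]=\rho\,L(\min\{\theta,1-z\})\le\rho L(\theta)\le\rho C .$$

Summing over the items completes the proof. $\square$

We next construct the extreme instances, for both values of $\gamma$ at once. Put

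$$b_1=\tau(z)\in(1,\tfrac{171}{170}),\qquad b_2=\tau(1-z)\in(\tfrac65,\tfrac32).$$

Let $P(t)=\lambda t-Wt^2$ be determined by $P(b_1)=\gamma$ and $P(b_2)=1$, so that

$$W=\frac{\gamma/b_1-1/b_2}{b_2-b_1},\qquad\lambda=\frac\gamma{b_1}+Wb_1 .$$

Then $W\le\gamma/(b_2-b_1)<6\gamma$, and

$$W\ge\frac{\gamma/b_1-1}{b_2-1}+\frac1{b_2}\ge1.98\gamma-\frac43\ge1.1\gamma,\qquad P(1)=\frac\gamma{b_1}+W(b_1-1)\le1.04\gamma .\tag{9}$$

In particular $P'(1)=P(1)-W<0$, so $P$ decreases on $[1,\infty)$. With $x^+=\max\{x,0\}$, define for $t\ge1$

$$R(t)=(P(t)-1)^++(P(t)-\gamma)^+,\qquad G(t)=R(t)/t^2 .$$

Both functions are continuous and non-increasing, and they vanish for $t\ge b_2$. By (9),

$$G(1)=R(1)\le1.08\gamma-1<W.\tag{10}$$

The instance $\mathcal I_N(\gamma)$ has $A=1$, no order line set-up costs, and items $j=0,\dots,N$ with

$$a_j=1+\frac j{2N},\qquad H_0=W-G(1),\qquad H_j=G(a_{j-1})-G(a_j)\quad(j\ge1).$$

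Items with $H_j=0$ are omitted.

**Lemma 3.** *In $\mathcal I_N(\gamma)$ we have $\sum_jH_j=W$, and $\sum_{j:\,a_j>t}H_j\ge G(t)$ for all $t\ge1$. Moreover $F(1)\to\lambda/\rho_\gamma$ as $N\to\infty$.*

*Proof.* The first two claims follow by telescoping. Summation by parts gives

$$F(1)=1+W+\sum_{j=1}^NG(a_{j-1})\big(f(a_j)-f(a_{j-1})\big)\ \longrightarrow\ 1+W+\int_0^1G(\tau(y))\,dy .$$

By (7) the integral equals

$$\int_0^{1-z}\Big(\frac\lambda\tau-W-\frac1{\tau^2}\Big)dy+\int_0^{z}\Big(\frac\lambda\tau-W-\frac\gamma{\tau^2}\Big)dy=\frac\lambda{\rho_\gamma}-W-1 .\qquad\square$$

**Theorem 2.** *The supremum of $TC^*/F^*$ over all instances, with any number of items, equals $\rho$. It is the same if all order line set-up costs are required to be zero.*

*Proof.* By Lemmas 2 and 3 it suffices to show that $TC^*\ge\lambda$ in $\mathcal I_N(3)$. Take a feasible $(T,\mathbf k)$, and put $k=\lceil1/T\rceil$ and $t=kT\ge1$. Every order interval is at least $t$, and items with $a_j>t$ have an interval of at least $t+T$. Lemma 3 gives

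$$t\cdot TC(T,\mathbf k)\ge k+Wt^2+R(t)/k .$$

Since $P(t)<5$ by (9),

$$kP(t)-k^2=\sum_{i=1}^k\big(P(t)-(2i-1)\big)\le R(t).$$

Therefore $t\cdot TC(T,\mathbf k)\ge Wt^2+P(t)=\lambda t$. $\square$

### 3.6 Worst-case loss with the correction factor

With the correction factor, equal lots can use arbitrarily short basic cycles and pay only for actual orders. We show that a loss remains, even though the policy with unequal lots still pays in every cycle.

**Theorem 3.** *The supremum of $TC^{(c)*}/F^*$ over all instances lies in $[\rho_{5/3},\rho]$. The lower bound holds already without order line set-up costs.*

*Proof.* The upper bound follows from $TC^{(c)*}\le TC^*$. For the lower bound it suffices, by Lemma 3, to show that $TC^{(c)*}\ge\lambda$ in $\mathcal I_N(5/3)$.

Take a feasible $(T,\mathbf k)$ with shortest order interval $t\ge1$, and write $P=P(t)$ and $R=R(t)$. The definition of $R$ and (10) give

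$$P\le1+R,\qquad P\le\tfrac43+\tfrac12R,\qquad 0\le R\le0.8 .$$

If all intervals equal $t$, then no $a_j$ exceeds $t$, so $R=0$ by Lemma 3. Hence $t\cdot TC^{(c)}=1+Wt^2\ge P+Wt^2=\lambda t$.

Otherwise let $\mu t$ be the next larger interval, with $\mu=p/q>1$ in lowest terms. The intervals $t$ and $\mu t$ alone produce $(1+(q-1)/p)/t$ non-empty replenishments per unit of time. Items with $a_j>t$ have an interval of at least $\mu t$. Thus

$$t\cdot TC^{(c)}\ge Wt^2+Q,\qquad Q=1+\frac{q-1}p+R(\mu-1).$$

It remains to show that $Q\ge P$.

- If $\mu\ge2$, then $Q\ge1+R$.
- If $3/2\le\mu<2$, then $q\ge2$ and $(q-1)/p\ge(q-1)/(2q-1)\ge1/3$. Hence $Q\ge4/3+R/2$.
- If $\mu<3/2$, then $p-1\ge q$ gives $Q\ge2/\mu+R(\mu-1)$. This expression decreases on $[1,3/2]$ because $R<8/9$. Hence again $Q\ge4/3+R/2$.

In each case $Q\ge P$. $\square$

No policy avoids the cost $C_0$, so it is also natural to compare the costs above it. On this scale the loss grows with the number of items.

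**Theorem 4.** *Over the instances with $M$ items and no order line set-up costs,*

$$\sup\frac{TC^{(c)*}-C_0}{F^*-C_0}=M .$$

*Proof.* Fix $T$ and put $t_j=\max\{T,a_j\}$. By (5) and Lemma 1(b), for each $j$,

$$F(T)-C_0\ge A/t_j+H_j(t_j-a_j).$$

Take $k_j=\lceil t_j/T'\rceil$ with basic cycle time $T'\to0$. The upper bound in (1) yields

$$TC^{(c)*}-C_0\le\sum_j\big(A/t_j+H_j(t_j-a_j)\big)\le M\,(F(T)-C_0).$$

So the ratio is at most $M$.

For the converse, let $\varepsilon>0$ be small and put $\eta_j=\varepsilon^{4^j}$ for $j\ge0$. Take $A=1$ and

$$a_j=1+\eta_j,\qquad H_j=\varepsilon/\sqrt{\eta_j},\qquad j=1,\dots,M .$$

Lemma 1(b) gives $F^*-C_0\le F(1)-C_0\le1+3M\varepsilon$.

Consider a feasible $(T,\mathbf k)$ with $TC^{(c)}-C_0\le M$, and now let $t_j=k_jT$. Then $H_j(t_j-a_j)\le M$. Since $\sqrt{\eta_j}=\eta_{j-1}^2$,

$$\eta_j\le t_j-1\le(M+1)\,\eta_{j-1}^2/\varepsilon .$$

For $j\ge2$ and small $\varepsilon$ the right side is below $\eta_{j-1}$. Hence

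$$1<t_M<\dots<t_1\le1+(M+1)\varepsilon .$$

For $i\ne j$ the integers $k_i$ and $k_j$ are distinct, so

$$\frac1{T\operatorname{lcm}(k_i,k_j)}=\frac{T\gcd(k_i,k_j)}{t_it_j}\le|t_i-t_j|\le(M+1)\varepsilon .$$

The lower bound in (1) now gives

$$TC^{(c)}-C_0\ge\frac{\Delta(\mathbf k)}T\ge\frac M{1+(M+1)\varepsilon}-\binom M2(M+1)\varepsilon .$$

The same bound on $TC^{(c)}-C_0$ is trivial for the remaining policies, and it tends to $M$ as $\varepsilon\to0$. $\square$

**Remark 2.** In these instances equal lots save almost nothing over ordering every item separately, whereas unequal lots serve all items with a single sequence of orders. Here $C_0$ dominates the total cost, so there is no conflict with Theorem 3.

## 4. Conclusions

Under minimum order quantities, equal lots need not be optimal even when demand is constant and orders follow a regular basic cycle. For each item it is enough to compare them with a run of minimum lots followed by one larger lot. Without order line set-up costs this gives a finite exact method, and in the real case of [5] it lowers the uncorrected cost by about 2%. The best $(k_j,T)$ policy costs at most $\rho\approx1.0737$ times the best policy on a basic cycle, and this constant cannot be improved.

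With the correction factor we have only placed the worst-case ratio of total costs between $\rho_{5/3}\approx1.0518$ and $\rho$. Its exact value remains open, as does the exact loss against policies with arbitrary order times.
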